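# The Cost of Canonicity in Probabilistic Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Kisa, Van den Broeck, Choi, and Darwiche (2014) proved that a distribution has exactly one compressed Probabilistic Sentential Decision Diagram (PSDD) for each vtree. We strengthen this theorem in two ways. First, the compressed PSDD can be constructed in time polynomial in the input and the output, starting from a structured circuit on any vtree. This answers a restructuring question of Berkholz, Micun, and Razgon (2026) for canonical SDDs. Second, its worst-case overhead is optimal, up to the constant in the exponent, among all canonical forms that are decomposable circuits with nonnegative weights. Compression costs a factor $2^{O(\ell)}$, where $\ell$ is the number of variables in the largest left subtree of the vtree. Some such canonical form achieves $2^{o(\ell)}$, allowing advice, if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds for every shape of vtree, even when the output is neither structured nor deterministic.

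## Introduction

Canonical forms have been central to knowledge compilation since the Ordered Binary Decision Diagram (OBDD) of Bryant (1986). They make equivalence trivial to test and allow a compiler to reuse its earlier work. For OBDDs these benefits are free, since the canonical diagram is the smallest one for its variable order and is easy to find.

The Sentential Decision Diagram (SDD) carries canonicity over to a more succinct language (Darwiche 2011; Bova 2016). Kisa et al. (2014) carried it further, to distributions, by proving that compressed PSDDs are complete and canonical. Their theorem gives existence and uniqueness, through a construction that enumerates instantiations. Van den Broeck and Darwiche (2015) then showed that compression can enlarge a diagram exponentially.

This paper is concerned with two questions that remain. When the canonical PSDD is small, can it be found quickly? When it is large, could a different canonical form have avoided the cost?

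The answer to the first question is yes, without any assumption. The canonical PSDD is computable in output-polynomial time, even from a circuit that follows another vtree. The answer to the second is no, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. No canonical form built from decomposable circuits with nonnegative weights can be computed from PSDDs in polynomial time. We identify the vtree parameter that governs the overhead, and we show that the complexity assumption is necessary when advice is allowed.

We begin with an example and the definitions. We then treat the two questions in turn, and close with related work. All proofs are in the Appendix.

## Motivation

The following example adapts one of Van den Broeck and Darwiche (2015). Variables $X_1,\dots,X_q$ record which of $q$ courses a student has passed. An index $J$, written with $\log q$ bits, names the course that the student applies to tutor. These variables are uniform and independent. A last variable $Z$ records approval, which has probability $0.9$ if $X_J$ is true and $0.1$ otherwise.

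Take a vtree of the form $((\mathbf X,J),Z)$. There is a PSDD of size $O(q^2)$ whose root has one prime for each event $J=j\wedge X_j=a$. The root has only two distinct subs, so compression merges its primes into "$X_J$ is true" and "$X_J$ is false." Within either prime, different instantiations of $\mathbf X$ leave different values of $J$ possible. Each prime therefore has $2^q$ elements.

The example shows why compressing one node at a time is risky. A merge can create a huge intermediate result, which later merges may discard. The example also seems to blame the particular rule of merging equal subs, since the small PSDD is natural and another rule might have selected it. We will see that the first difficulty can be removed, and that the second affects every rule.

## Canonical PSDDs

A *vtree* $T$ is a full binary tree whose leaves are $n$ Boolean variables. A PSDD node at a leaf is a distribution over one variable. At an internal vtree node with left variables $\mathbf X$ and right variables $\mathbf Y$, a PSDD node is a list of *elements* $(p_i,s_i,\theta_i)$ with the following properties.

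- The *primes* $p_i$ are nodes at the left child. Their supports partition the instantiations of $\mathbf X$.
- Each *sub* $s_i$ is a node at the right child, or $\bot$.
- The parameters $\theta_i\ge 0$ sum to one, and $\theta_i=0$ exactly when $s_i=\bot$.

The node represents the distribution $\sum_i\theta_i\,p_i(\mathbf x)s_i(\mathbf y)$. Erasing the parameters leaves an SDD for its support. Parameters are rational throughout. We write $|D|$ for the number of nodes and elements of $D$, and $\|D\|$ for its length in bits.

**Definition 1 (Canonical PSDD)** *To decompose a distribution $\mu(\mathbf X\mathbf Y)$, group the $\mathbf x$ of positive probability according to $\mu(\mathbf Y\mid\mathbf x)$. Each group $\alpha$ gives the element $(\mu(\mathbf X\mid\alpha),\,\mu(\mathbf Y\mid\alpha),\,\mu(\alpha))$. The remaining $\mathbf x$, if any, give a uniform prime with sub $\bot$. The PSDD $\mathrm{Can}_T(\mathsf{Pr})$ results from decomposing $\mathsf{Pr}$ recursively along $T$ and sharing equal distributions.*

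This is the compressed PSDD of Kisa et al. (2014). They leave the distribution of a prime with sub $\bot$ arbitrary, and we fix it to be uniform.

We also need more general representations. A *circuit* is built from indicators of literals, binary products of gates with disjoint variables, and rationally weighted sums of gates with the same variables. Its output mentions all variables. Thus our circuits are always smooth and decomposable.

A circuit is *monotone* if its weights are nonnegative. It is a *$T$-circuit* if each product splits its variables as some node of $T$ does, and it is *structured* if it is a $T$-circuit for some $T$. A PSDD is a monotone structured circuit. The Boolean counterpart of a monotone circuit is a smooth DNNF.

## Computing the Canonical PSDD

Our first result makes the canonicity theorem effective.

**Theorem 1 (Construction)** *Given a structured circuit $A$ for a distribution $\mathsf{Pr}$, and any vtree $T$ over its variables, $\mathrm{Can}_T(\mathsf{Pr})$ can be computed in deterministic time polynomial in $\|A\|+\|\mathrm{Can}_T(\mathsf{Pr})\|$. For unstructured $A$, a randomized algorithm does the same with probability at least $2/3$.*

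The algorithm works from the root down and never merges elements. It learns all primes of a node together, holding each as a circuit with signed weights. A few polynomial identities either confirm the primes, expose an error in one of them, or reveal a new sub. Every function that it learns is already small in the final diagram.

**Corollary 1 (Restructuring)** *Given an SDD or structured d-DNNF on any vtree, the equivalent compressed SDD on a target vtree can be computed in deterministic time polynomial in the input and the output.*

We next bound the size of the output when the vtree is kept.

**Definition 2 (Left Size)** *The left size of a vtree is the largest number of variables below a left child.*

**Theorem 2 (Overhead)** *Let $D$ be a PSDD for $\mathsf{Pr}$ on a vtree $T$ of left size $\ell$. Then $|\mathrm{Can}_T(\mathsf{Pr})|=O(n4^{\ell}|D|)$, and $\mathrm{Can}_T(\mathsf{Pr})$ can be computed from $D$ in time $2^{O(\ell)}\|D\|^{O(1)}$.*

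In particular, compression takes polynomial time when $\ell=O(\log n)$. We now consider vtrees whose left size is larger.

## The Optimality of Compression

To compare compression with other canonical forms, we ask very little of the alternatives.

**Definition 3 (Canonizer)** *A canonizer maps each PSDD to a monotone circuit for the same distribution, so that equivalent PSDDs on the same vtree are mapped to the same circuit.*

The output need not be deterministic, structured or minimal. Equality up to the names of gates suffices, since one can merge identical subcircuits and number the gates bottom-up in sorted order. We allow a canonizer to use *advice* that depends on the vtree and the input length. The length of the advice counts toward the running time.

**Theorem 3 (Optimality)** *Let $T_1,T_2,\dots$ be any vtrees such that $T_\ell$ has left size $\ell$ and $2^{o(\ell)}$ variables. The following are equivalent.*

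1. *The PSDDs on these vtrees have a canonizer that runs in time $2^{o(\ell)}\|D\|^{O(1)}$, with advice.*
2. *They have a canonizer that runs in polynomial time, with advice.*
3. $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*The same holds for canonizers that map SDDs to DNNFs.*

Balanced and left-linear vtrees are two examples. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, Theorems 2 and 3 show that the best possible overhead is $2^{\Theta(\ell)}$, and that compression attains it.

The proof builds a sentence from two graphs. A coloring of either graph with few colors gives a small PSDD for the uniform distribution over its models. Conversely, any small DNNF for the sentence reveals a large independent set in one of the graphs. A canonizer must forget which coloring it was given. It therefore selects one of the two graphs consistently, and such a selector yields small Boolean circuits for SAT.

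The construction also bears on bottom-up compilation. Compressed SDDs have no polytime Apply operation (Van den Broeck and Darwiche 2015). Under the same assumption, no canonical class of DNNFs that simulates them has one.

**Theorem 4 (Apply)** *Let a language assign one DNNF to each vtree and Boolean function over its variables. Suppose that compressed SDDs can be translated into the language in polynomial time, and that the language supports conjunction with a literal in polynomial time, in both cases keeping the vtree. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

## Related Work

Our results relate to work on decision diagrams and to work in learning and complexity theory.

Among decision diagrams, the closest lower bounds are those of Van den Broeck and Darwiche (2015). They are unconditional, but they concern compression alone. The same paper gives a polytime Apply for vtrees of bounded left size, and Theorem 2 is a quantitative, probabilistic counterpart of that observation. We borrow its device of making subs distinct with extra variables. Bova (2016) used this device as well, together with OBDDs as primes.

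Capelli et al. (2026) obtain an efficient canonical form for Tree Decision Diagrams (TDDs), which can be exponentially larger than SDDs. Berkholz, Micun, and Razgon (2026) construct the canonical TDD for a target vtree in output-polynomial time. They ask whether this can be lifted to SDDs. Corollary 1 does so, with the canonical SDD as the output.

The learner in Lemma 1 is the known one for multiplicity automata (Beimel et al. 2000; Habrard and Oncina 2006; Marušić and Worrell 2015), which descends from Angluin (1987). The second part of that lemma checks linear dependencies in the manner of Gurjar et al. (2015). The new step in Theorem 1 is to test hypotheses for primes, for which no circuit is available in advance. Multiplicity tree automata, which use signed weights, can also be minimized with polynomially many arithmetic operations (Kiefer, Marušić, and Worrell 2015). This is why Theorem 3 concerns monotone circuits.

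Fortnow and Grochow (2011) study when general equivalence relations have efficient canonical forms. Our final step is the tournament argument of Ko (1983), as used by Hemaspaandra et al. (1996) and Dell et al. (2013). Reductions from coloring to automaton size appear in Pitt and Warmuth (1993). We use the unambiguous DNFs of Göös (2015) and Balodis et al. (2021), which Vinall-Smeeth (2024) applied to the negation of structured d-DNNF. Our splicing of DNNFs extends the rectangle argument of Bova et al. (2016).

## Conclusion

The compressed PSDD can be found in time polynomial in its own length and that of the input. Its worst-case overhead is exponential in the left size of the vtree, and so is that of every monotone canonical form, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. We have not matched the constants in the two exponents. Our lower bound also leaves open a canonizer whose running time is quasi-polynomial in its input.

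## Appendix: Proofs

We use the standard polynomial-time operations on $T$-circuits: linear combination, the product of two circuits, conditioning, and summing out (Vergari et al. 2021). They give a *zero test*, since $H$ vanishes identically iff $\sum_zH(z)^2=0$. If it does not vanish, fixing the variables one at a time finds a point where it is nonzero.

Each value of a circuit is a sum of at most exponentially many products, and no product uses an edge twice. Values therefore have polynomially many bits.

### Constructing the Canonical PSDD

For a function $f$ and a vtree node $v$, let $f_v$ be the matrix of values of $f$. Its rows are the instantiations inside $v$, and its columns are those outside $v$.

**Lemma 1 (Learning)** *Suppose every $f_v$ has rank at most $r$, and the values of $f$ have at most $\beta$ bits.*

1. *There is a learner that evaluates $f$ at chosen points and maintains a $T$-circuit $H$ of length $\mathrm{poly}(n,r,\beta)$. Given a point where $H\ne f$, it revises $H$ in time $\mathrm{poly}(n,r,\beta)$. At most $2nr$ revisions occur.*
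2. *From a structured circuit $A$ for $f$, on any vtree, a $T$-circuit for $f$ of length $\mathrm{poly}(n,r,\beta)$ can be found in time $\mathrm{poly}(\|A\|,n,r,\beta)$.*

**Proof** Start with $H=0$. The first counterexample $z^*$ has $f(z^*)\neq0$. From then on, keep sets of rows $\mathcal R_v$ and columns $\mathcal C_v$ such that $f_v[\mathcal R_v,\mathcal C_v]$ is invertible, starting with the two parts of $z^*$. For a row $a$, put
$$\phi_v(a)=f_v[a,\mathcal C_v]\;f_v[\mathcal R_v,\mathcal C_v]^{-1}.$$
Call $(a,c)$ a *violation* at $v$ if
$$f(ac)-\sum_{a'\in\mathcal R_v}\phi_v(a)_{a'}\,f(a'c)\ne0. \tag{1}$$
This quantity is a Schur complement, so adding row $a$ and column $c$ keeps the submatrix invertible. Each revision adds a violation. Since $|\mathcal R_v|\le r$, there are at most $2nr$ revisions.

At a leaf, let $\psi_v=\phi_v$. At a node with children $v'$ and $v''$, let
$$\psi_v(ab)=\sum_{a'\in\mathcal R_{v'},\;b'\in\mathcal R_{v''}}\psi_{v'}(a)_{a'}\,\psi_{v''}(b)_{b'}\,\phi_v(a'b').$$
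The hypothesis is $H=f(z^*)\,\psi_{\rm root}$. It is a $T$-circuit of the stated length, by Cramer's rule.

Suppose $H(z)\ne f(z)$. Since $f=f(z^*)\phi_{\rm root}$, there is a lowest node $v$ at which $\psi_v$ and $\phi_v$ differ on $z$. This node is internal. Write $ab$ for the part of $z$ inside it. For some $c\in\mathcal C_v$,
$$f(abc)\ne\sum_{a',b'}\phi_{v'}(a)_{a'}\,\phi_{v''}(b)_{b'}\,f(a'b'c).$$
Hence either $(a,bc)$ is a violation at $v'$, or some $(b,a'c)$ is a violation at $v''$. This proves part 1.

For part 2, find $z^*$ with the zero test. Consider both rows $a$ at each leaf, and the rows $a\in\mathcal R_{v'}\times\mathcal R_{v''}$ at each internal node. As a function of $c$, the left side of (1) is a linear combination of conditionings of $A$. The zero test on the vtree of $A$ therefore finds a violation with row $a$ if there is one. When none remains, induction from the leaves gives $f(ac)=\sum_{a'}\psi_v(a)_{a'}f(a'c)$ for all $v$, $a$ and $c$. At the root this says $H=f$. □

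**Proof of Theorem 1 (Construction)** Let $S=\|\mathrm{Can}_T(\mathsf{Pr})\|$. Call a function *small* if a circuit of length $O(S)$, structured by a subtree of $T$, computes it. Its rank at a vtree node is at most the number of gates over the variables of that node. Lemma 1 thus applies to small functions with $r$ and $\beta$ polynomial in $S$.

We visit the nodes of $\mathrm{Can}_T(\mathsf{Pr})$ from the root down. Whenever we obtain a circuit for a node, we first rebuild it by Lemma 1(2). Every node distribution is small, so the rebuilt circuits have length bounded by one fixed polynomial in $S$, whatever their depth. The zero test detects nodes that were seen before. At a leaf we read off the parameter.

It remains to decompose a node $\mu(\mathbf X\mathbf Y)$ in time $\mathrm{poly}(S)$. Let $g$ be its marginal on $\mathbf X$.

*Inverting the marginal.* Let $g^+$ equal $1/g$ on the support of $g$, and $0$ elsewhere. We have $g=\sum_i\theta_ip_i$. The primes of every node have disjoint supports, so inverting all nonzero weights of this circuit computes $g^+$. Thus $g^+$ is small. We can evaluate it at any point, and
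$$H(\mathbf x)=g^+(\mathbf x)\iff g^2H-g\ \text{ and }\ gH^2-H\ \text{ both vanish at }\mathbf x.$$
The zero test therefore supplies counterexamples, and Lemma 1(1) yields a circuit for $g^+$. If $1-gg^+$ is not identically zero, normalizing it gives the prime with sub $\bot$.

*Finding the other elements.* Keep a list, initially empty, of distinct subs $s_i=\mu(\mathbf Y\mid\mathbf x_i)$. For each of them, run a learner with hypothesis $H_i$ for the small function $f_i=\theta_ip_i$. The value $f_i(\mathbf x)$ is $g(\mathbf x)$ if $g(\mathbf x)>0$ and $\mu(\mathbf Y\mid\mathbf x)=s_i$, and is $0$ otherwise. It can be evaluated with one zero test. Form the circuits
$$E_0=g-\sum_iH_i,\qquad E_i(\mathbf x,\mathbf y)=H_i(\mathbf x)\bigl(\mu(\mathbf x\mathbf y)\,g^+(\mathbf x)-s_i(\mathbf y)\bigr).$$
For a fixed $\mathbf x$, we claim that all of them vanish for all $\mathbf y$ iff both of the following hold:

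- (a) $H_i(\mathbf x)=f_i(\mathbf x)$ for every listed $i$;
- (b) $g(\mathbf x)=0$, or $\mu(\mathbf Y\mid\mathbf x)$ is listed.

Substitution shows that (a) and (b) suffice. Conversely, $E_i(\mathbf x,\cdot)=0$ forces $H_i(\mathbf x)=0$ unless $g(\mathbf x)>0$ and $\mu(\mathbf Y\mid\mathbf x)=s_i$. This exception applies to at most one $i$. Then $E_0(\mathbf x)=0$ gives (a) and (b).

Each point found by the zero test thus gives a new sub or a counterexample for some learner. There are at most $S$ subs, so after $\mathrm{poly}(S)$ rounds all the circuits vanish. The list is then complete and $H_i=\theta_ip_i$. Summing $H_i$ gives $\theta_i$, and dividing by $\theta_i$ gives $p_i$.

If $A$ is unstructured, only the first rebuilding changes. We use Lemma 1(1). Substituting $\xi_X$ for $X$ and $1-\xi_X$ for $\neg X$ makes $A-H$ a multilinear polynomial. It vanishes on all Boolean points iff it is the zero polynomial. Random evaluation tests this, and fixing the variables one at a time finds a counterexample. Choosing values with $\mathrm{poly}(n)$ bits makes the total error less than $1/3$. □

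**Proof of Corollary 1 (Restructuring)** An unsatisfiable input gives $\bot$. Otherwise, smooth the input and divide by its model count. This gives a structured circuit for the uniform distribution over its models.

The primes and subs of a uniform distribution in Definition 1 are again uniform. Two nodes are therefore equal iff their supports are equal, and all parameters have $O(n)$ bits. So the canonical PSDD is the compressed, normalized SDD with parameters added, and Theorem 1 applies. The trimmed SDD is obtained from it in polynomial time, and is smaller by a factor of at most $O(n)$. □

**Proof of Theorem 2 (Overhead)** Call the rightmost path of $T$ its *spine*. A canonical node on the spine is the conditional of $\mathsf{Pr}$ given an instantiation of all outside variables. Following that instantiation through the primes of $D$ reaches a node of $D$ with the same distribution. So there are at most $|D|$ canonical nodes at each spine node, each with at most $2^\ell$ elements.

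For the other nodes, call a set $C$ a *core* of a distribution if $C$ is its support, or if the distribution is uniform on the complement of $C$. The *weight* of a node is the least size of a core. The primes of a node on the spine have total weight at most $2^\ell$.

Consider a node with a smallest core $C$, and let $C'$ be the projection of $C$ to the left variables.

- The instantiations outside $C'$, if any, form a single uniform prime, which has core $C'$. Its sub is $\bot$, or is uniform on all instantiations and has weight $0$.
- The other primes have disjoint supports within $C'$. Each of their subs other than $\bot$ has a core $\{\mathbf y:\mathbf x\mathbf y\in C\}$, with a different $\mathbf x$ for each.

The node thus has at most $|C|+1$ elements. Its primes have total weight at most $2|C|$, and its subs have total weight at most $|C|$.

A left subtree has depth less than $\ell$, so the total weight at any of its vtree nodes is at most $4^\ell|D|$. At most one canonical node there has weight $0$. The size bound follows.

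Every canonical parameter is a conditional probability under $\mathsf{Pr}$ or under a uniform distribution on some set. Probabilities under $\mathsf{Pr}$ are integer multiples of $1/Q$, where $Q$ is the product of the denominators in $D$. Parameters therefore have $\mathrm{poly}(\|D\|)$ bits, and Theorem 1 gives the time bound. □

### A Sentence Built from Two Graphs

The lower bounds rely on two published results.

**Fact 1** (Balodis et al. 2021, Theorem 1) *For arbitrarily large $d$, there is a DNF with mutually exclusive terms of at most $d$ literals, and an input that falsifies it, with the following property. Every partial assignment that is consistent with this input and forces the DNF to be false sets $\tilde\Omega(d^2)$ variables.*

**Fact 2** (Feige and Kilian 1998; Zuckerman 2007) *For each $\varepsilon>0$, there is a polynomial-time map from formulas to graphs, with $q\ge2$ vertices say, such that the following holds. If the formula is satisfiable, the graph has a proper coloring with at most $q^\varepsilon$ colors. Otherwise, its independent sets have at most $q^\varepsilon$ vertices.*

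Fix an integer $k\ge1$. Take a DNF from Fact 1 over variables $h_1,\dots,h_m$, with consistent terms and with $d$ large. Negate variables so that the special input is all zeros. A term $\tau$ has a nonempty set $P_\tau$ of positive indices and a disjoint set $Z_\tau$ of negative ones. There are at most $2^m$ terms. With $K=kd$, Fact 1 gives:
$$\text{for every } I\subseteq\{1,\dots,m\}\text{ with }|I|<28K,\text{ some term has }P_\tau\cap I=\emptyset. \tag{2}$$
In particular, $m\ge28K$. Define
$$M=2m,\qquad \omega=8K+6,\qquad R=M+4^{m+1}d,\qquad L=4^R(2K+2).$$
These are constants that depend only on $k$. The growing parameter is $b$, which we always assume to be large enough. Put $V=\{0,1\}^b$, $N=2^b$ and $B=Mb$. We view a string of $B$ bits as $M$ *rows*, each holding an element of $V$. The rows are grouped into $m$ *pairs*.

**Lemma 2 (Code)** *There is a map $e:V\to\{0,1\}^B$ such that the first row of $e(\sigma)$ is $\sigma$, and any pattern on $\kappa\le b$ positions is matched by at most $B2^{b-\kappa}$ of the codewords $e(\sigma)$.*

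**Proof** Choose all other rows at random. Fix a pattern on $b$ positions, of which $a$ lie in the first row. There are $2^{b-a}$ candidates $\sigma$, and each matches independently with probability $2^{a-b}$. So $B$ or more of them match with probability at most $1/B!$. There are at most $3^B<B!$ choices of positions and pattern. This settles $\kappa=b$. For smaller $\kappa$, extend the pattern to $b$ positions in all $2^{b-\kappa}$ ways. □

Let $G_1$ and $G_2$ be loopless graphs on $V$. Our sentence has $L$ *columns*. Column $t$ consists of variables $x_t,y_t\in\{0,1\}^B$, so there are $2BL$ variables in all. Write $x_{t,\rho}\in V$ for row $\rho$ of $x_t$.

- Row $\rho$ is *constant* if $x_{t,\rho}=x_{1,\rho}$ for all $t$.
- Row $\rho$ is *broken* if, for each $j\in\{1,2\}$, some $x_{t,\rho}$ is adjacent to $x_{1,\rho}$ in $G_j$.
- Term $\tau$ *fires* if both rows of each pair in $P_\tau$ are broken, and some row of each pair in $Z_\tau$ is constant.

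The sentence $\Phi$ says that every $x_t\oplus y_t$ is a codeword and that no term fires. A *hint* is a proper coloring of $G_1$ or of $G_2$ with at most $N^{1/M}$ colors.

Order the variables column by column and row by row, with each bit of $x_t$ followed by the matching bit of $y_t$. In a vtree of left size $2BL$, we place them in this order on the leaves of a fixed largest left subtree. Any other variables are *padding*.

**Lemma 3 (Hints Give Small PSDDs)** *Given the graphs, the code, a hint, and a vtree of left size $2BL$ with $N^{o(1)}$ variables, one can build in time $\mathrm{poly}(N)$ a PSDD of length at most $N^{20d}$. It represents the uniform distribution over the models of $\Phi$, with the padding false.*

**Proof** The *signature* $h\in\{0,1\}^m$ of an instantiation has $h_i=0$ iff some row of pair $i$ has the same color in $x_1,\dots,x_L$. A constant row has one color, and a broken row has several. So a term that fires is satisfied by $h$. Since the terms are mutually exclusive, at most one term $\tau(h)$ can fire on instantiations with signature $h$.

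Let $A_{h,a}$ be the set of instantiations with signature $h$ on which $\Phi$ has value $a$. The nonempty sets $A_{h,a}$ form a partition. For each $h$, a deterministic layered automaton reads the variables in order and ends in one of three states: $A_{h,0}$, $A_{h,1}$, or neither. It stores:

- the prefix of the current $x_t\oplus y_t$, as a codeword prefix or a permanent failure mark (at most $N+1$ values);
- the bits read in the current row of $x_t$ (at most $N$ values);
- the colors of all rows of $x_1$ (at most $N$ values);
- the rows of $x_1$ in the pairs mentioned by $\tau(h)$, if that term exists (at most $N^{2d}$ values);
- three flags per row, recording a change of color and, for the stored rows, adjacency in $G_1$ and in $G_2$;
- one further flag per stored row, recording a change of value.

Its width is at most $w=N^{2d+4}$.

Each node $v$ of the chosen subtree covers an interval of the order. For states $q$ and $q'$ at the two ends of the interval, let $[v,q,q']$ be the set of instantiations that lead from $q$ to $q'$. At a leaf, this is a literal or a constant. At a node with children $v'$ and $v''$, it is the decision node with elements
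$$([v',q,q''],\,[v'',q'',q']),$$
where $q''$ ranges over the middle states reachable from $q$, and empty subs are $\bot$. The primes form a partition because the automaton is deterministic. This gives SDDs for all the $A_{h,a}$, with $O(bw^3)$ elements in total.

The parent of a largest left subtree lies on the spine. There we use the nonempty sets $A_{h,a}$ as primes. The sub is "all false" if $a=1$, and $\bot$ if $a=0$. Each higher spine node has the prime "all false," whose sub is the node below, and the complementary prime, whose sub is $\bot$. These padding sentences have two-state automata, and hence SDDs of linear size.

Finally, give each element its share of the models of its node as its parameter. Every node is then uniform on its support. The length is at most $N^{6d+13}\le N^{20d}$. □

We now show that a small DNNF for $\Phi$ cannot avoid revealing a large independent set.

**Lemma 4 (Extraction)** *Given the graphs, the code, and a smooth DNNF for $\Phi$ that mentions all variables, has binary conjunctions and has at most $N^K$ gates, one can find in deterministic time $\mathrm{poly}(N)$ an independent set of more than $\sqrt N$ vertices in $G_1$ or in $G_2$.*

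**Proof** A *segment* is a pair $p=(\gamma,\gamma')$ of gates, with $\gamma'$ below $\gamma$. Let $X_p$ be the set of variables that occur below $\gamma$ but not below $\gamma'$. A model *uses* $p$ if it makes all gates true on some path from the root through $\gamma$ to $\gamma'$. There are at most $N^{2K}$ segments.

We repeatedly *splice* models. If $z$ and $z'$ both use $p$, then copying the values on $X_p$ from $z'$ into $z$ gives a model. Indeed, $\gamma'$ stays true. On the path of $z'$ from $\gamma$ to $\gamma'$, the other child of each conjunction mentions only variables in $X_p$, so $\gamma$ stays true. The other children of the conjunctions above $\gamma$, on the path of $z$, are unaffected. The same argument allows simultaneous splices at non-overlapping segments of one true path of $z$.

For $u\in\{0,1\}^B$ and $\sigma\in V^L$, let $z(u,\sigma)$ be the instantiation with
$$x_t=u,\qquad y_t=u\oplus e(\sigma_t)\qquad(t=1,\dots,L).$$
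It is a model, because no row is broken.

*Step 1: Segments rarely divide columns.* Let $Y_{p,t}$ be the set of positions at which the variable of $y_t$ lies in $X_p$. Put
$$\kappa_{p,t}=\min\bigl(b,\ |Y_{p,t}|,\ B-|Y_{p,t}|\bigr),\qquad \kappa_p=\sum_t\kappa_{p,t}.$$
Call $p$ *tame* if $\kappa_p\le(2K+1)b$.

Fix $u$ and $p$, and let $\Sigma$ be the set of $\sigma$ for which $z(u,\sigma)$ uses $p$. Suppose $\sigma^*\in\Sigma$. For a column $t$, let $J$ be the larger of $Y_{p,t}$ and its complement, so that $|J|\ge b$. For any $\sigma\in\Sigma$, splicing in the appropriate direction gives a model in which $x_t\oplus y_t$ equals $e(\sigma^*_t)$ on $J$ and $e(\sigma_t)$ off $J$.

This string must be a codeword. By Lemma 2, there are at most $B$ possibilities for $e(\sigma_t)$ off $J$. By Lemma 2 again, there are at most $B^2N2^{-\kappa_{p,t}}$ possibilities for $\sigma_t$. Hence $|\Sigma|\le B^{2L}2^{-\kappa_p}N^L$.

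Summing over segments, a uniformly random $z(u,\sigma)$ uses some segment that is not tame with probability at most $B^{2L}/N=o(1)$.

*Step 2: Splicing replaces whole columns.* Let $p$ be tame. Column $t$ is *outside* $p$ if $|Y_{p,t}|<b$, and *inside* $p$ if $B-|Y_{p,t}|<b$. Let $J_p$ be the union of:

- the positions of the first row;
- the sets $Y_{p,t}$ for the outside columns;
- the complements of the sets $Y_{p,t}$ for the inside columns.

Then $|J_p|\le b+\kappa_p\le(2K+2)b$.

Suppose that $z(u,\sigma)$ and $z(u',\sigma)$ both use $p$, and that $u$ and $u'$ agree on $J_p$. Splice the second into the first at $p$. We claim that the resulting model has
$$x_t=u'\ \text{ in every inside column},\qquad x_t=u\ \text{ in every outside column}. \tag{3}$$
In an inside column, $u$ and $u'$ agree off $Y_{p,t}$, so $y_t=u'\oplus e(\sigma_t)$. The first row of $x_t$ is the common first row of $u$ and $u'$. The codeword $x_t\oplus y_t$ therefore has first row $\sigma_t$, and so it equals $e(\sigma_t)$. Hence $x_t=u'$. Outside columns are symmetric.

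*Step 3: The algorithm.* Fix $\sigma$ and a tame $p$, and let $U=\{u: z(u,\sigma)\text{ uses }p\}$. For a set $F$ of rows, say that $u\in U$ is *$j$-stuck at row $\rho$ given $F$* if there is no $u'\in U$ such that:

- $u'$ agrees with $u$ on $J_p$ and on the rows in $F$; and
- $u'_\rho$ is adjacent to $u_\rho$ in $G_j$.

Say that $u$ is *stuck* if it is $1$-stuck or $2$-stuck. Enlarging $F$ preserves this property.

A *transversal* is a set $F$ that contains one row from each pair. Divide $U$ into classes according to the values on $J_p$ and on $F$. Fix a class, a row $\rho\notin F$, and $j$. The values $u_\rho$ of the members that are $j$-stuck at $\rho$ given $F$ form an independent set of $G_j$.

The algorithm lists these sets for all choices of $\sigma$, $p$, $F$, class, $\rho$ and $j$, in a fixed order. It returns the first one with more than $\sqrt N$ vertices. There are only $N^{M+L}$ pairs $(u,\sigma)$, so this takes polynomial time. Suppose, for a contradiction, that every listed set has at most $\sqrt N$ vertices.

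Fix $\sigma$, a tame $p$, a transversal $F$, and $\omega$ rows outside $F$. There are at most $2^{|J_p|}N^m$ classes. In each of them, at most $(2\sqrt N)^\omega N^{m-\omega}$ members are stuck at all $\omega$ rows given $F$. As a fraction of all $N^{2m}$ strings $u$, this totals at most
$$2^\omega N^{2K+2-\omega/2}=2^\omega N^{-2K-1}.$$
Summing over the segments and the at most $4^m$ choices of rows gives $O(1/N)$.

Together with Step 1, this lets us fix $(u,\sigma)$ with two properties. Every segment used by $z=z(u,\sigma)$ is tame. Moreover, for every such segment and every transversal $F$, the string $u$ is stuck given $F$ at fewer than $\omega$ rows outside $F$.

*Step 4: Choosing segments.* Descend from the root through gates that are true under $z$. At each conjunction, take a child with at least half of its $y$-variables. By smoothness, disjunctions lose no variables.

For $0\le i\le R$, let $\gamma_i$ be the first gate on this path with at most $LB/4^i$ of the $y$-variables. It has at least half that many. For $1\le i\le R$, the segment $(\gamma_{i-1},\gamma_i)$ therefore contains at least $LB/4^i\ge(2K+2)B$ of the $y$-variables. These $R$ segments have disjoint sets of variables.

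Each of them has an inside column. Otherwise we would have $|Y_{p,t}|\le M\kappa_{p,t}$ for all $t$, and the segment would contain at most $(2K+1)B$ of the $y$-variables. By disjointness, a column that is inside one of these segments is outside all the others. Also, column $1$ is outside all but at most $B/b=M$ of them. Discard those exceptions.

For a remaining segment and a transversal $F$, let $F_{-i}$ be $F$ without its row in pair $i$. Let $I(F)$ be the set of $i$ such that $u$ is stuck at some row of pair $i$ given $F_{-i}$.

Choose $F$ uniformly at random. For a row $\rho$ of pair $i$, the event that $u$ is stuck at $\rho$ given $F_{-i}$ is independent of the event $\rho\notin F$, which has probability $1/2$. When both occur, $\rho$ is a row outside $F$ at which $u$ is stuck given $F$. Hence
$$\mathbb E\,|I(F)|<2\omega\le28K.$$
By (2), the segment has a transversal $F$ and a term $\tau$ with $P_\tau\cap I(F)=\emptyset$. There are at most $4^m$ pairs $(F,\tau)$, and at least $4^{m+1}d$ segments remain. So some $4d$ segments share the same pair $(F,\tau)$.

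*Step 5: Making the term fire.* There are at most $4d$ combinations of a row $\rho$ in a pair $i\in P_\tau$ and a graph $G_j$. Assign a different one of these segments $p$ to each. Since $i\notin I(F)$ for this segment, there is a string $u'$ such that:

- $z(u',\sigma)$ uses $p$;
- $u'$ agrees with $u$ on $J_p$ and on $F_{-i}$;
- $u'_\rho$ is adjacent to $u_\rho$ in $G_j$.

Splice all these models into $z$ at once. The result is a model of $\Phi$.

The splices act on disjoint variables. By (3), none of them changes $x_t$ in a column outside its own segment. So $x_1=u$, and an inside column of each segment has $x_t$ equal to the string $u'$ chosen for that segment. Both rows of every pair in $P_\tau$ are therefore broken.

For a pair in $Z_\tau$, every chosen $u'$ agrees with $u$ on the row that belongs to $F$, so that row is constant. Thus $\tau$ fires in a model of $\Phi$, which is a contradiction. □

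**Lemma 5 (Selection)** *Suppose that, for some $k$ and all large $b$, a $\mathrm{poly}(N)$-time algorithm with advice maps $G_1$, $G_2$ and a hint to a DNNF as in Lemma 4. If its output depends only on $G_1$ and $G_2$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof** Apply Fact 2, with $\varepsilon=1/M\le1/4$, to the formulas of length $s$. Choose $N=2^b\ge s$, polynomial in $s$, so that $N\ge q^4$ for all the resulting graph sizes $q$.

Bring each graph to exactly $N$ vertices as follows. Take the largest $c$ with $q^c\le N$. Form the graph on $c$-tuples in which two tuples are adjacent if they are adjacent in some coordinate. This raises the chromatic number and the independence number to at most their $c$th powers. Then replace each vertex by between $1$ and $q$ nonadjacent copies. The graph of a satisfiable formula now has a hint. The graph of an unsatisfiable formula has independence number at most $qN^{\varepsilon}\le\sqrt N$.

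Take two distinct formulas, at least one of them satisfiable. Let $G_1$ and $G_2$ be their graphs, in the lexicographic order of the formulas. Run the assumed algorithm and then Lemma 4. The *winner* is the formula in whose graph the independent set is found. The winner is satisfiable. It can be computed from a hint for either formula, and it does not depend on the hint.

This defines a tournament on the satisfiable formulas of length $s$. In any tournament, some member loses to at least half of the others. Select such a member, remove it and all who beat it, and repeat. We obtain at most $s+1$ selected formulas, and every other satisfiable formula beats one of them.

Take as advice the selected formulas, a hint for each, the code, and the advice of the assumed algorithm. A formula of length $s$ is satisfiable iff it is selected or beats a selected formula. This can be tested in polynomial time. □

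**Proof of Theorem 3 (Optimality)** Clearly statement 2 implies statement 1.

Assume statement 3. Map $D$ to the first equivalent PSDD on its vtree, ordering encodings by length and then lexicographically. Being a PSDD equivalent to $D$ is decidable in the polynomial hierarchy. So prefix search computes this map in polynomial time with an oracle from the hierarchy. Statement 3 puts the whole hierarchy in $\mathrm{P/poly}$, which gives statement 2.

Assume statement 1, with running time $2^{o(\ell)}\|D\|^a$ for an integer $a\ge1$. Choose $k=20a+2$ and use the vtree $T_\ell$ with $\ell=2BL$. Since $\ell=\Theta(b)$, we have $2^{o(\ell)}=N^{o(1)}$.

Given two graphs and a hint, build the PSDD of Lemma 3 and canonize it. The vtree and the canonizer's advice for all lengths up to $N^{20d}$ form advice of length $\mathrm{poly}(N)$. The distribution does not depend on the hint, so neither does the output. The output has length at most $N^{20da+1}$.

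Delete its zero-weight edges, read sums and products as disjunctions and conjunctions, set the padding to false, and eliminate constants. Because the circuit is monotone, the result is a smooth DNNF for $\Phi$. It has at most $N^{20da+2}\le N^K$ gates. Lemma 5 gives statement 3.

For SDDs and DNNFs, omit the parameters. Smoothing the output over all variables and making its conjunctions binary costs a factor polynomial in $b$, which the last bound already allows. □

**Proof of Theorem 4 (Apply)** Suppose that translation followed by conjunction takes time $O(\|D\|^a)$, and choose $k=20a+2$. Use a vtree whose left subtree is right-linear over the variables of $\Phi$, in the order above. Its right subtree holds a variable $W$ and a block $\mathbf W$ of $m+1$ more variables.

Given a hint, take the nonempty sets $A_{h,c}$ from the proof of Lemma 3, for $c\in\{0,1\}$, as the primes of the root. Their automata are OBDDs, whose reduced forms are compressed SDDs on the right-linear subtree. Give $A_{h,c}$ the constant-size sub
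$$\bigl(\neg W\wedge\mathbf W=(h,c)\bigr)\ \vee\ \bigl(W\wedge\mathbf W=\mathbf 0\wedge c=1\bigr).$$
These subs are distinct. We have therefore built a compressed SDD of length at most $N^{20d}$, in time $\mathrm{poly}(N)$.

Translate it into the language and conjoin it with $W$. The result is the unique representative of $\Phi\wedge W\wedge(\mathbf W=\mathbf 0)$, which does not depend on the hint. Set $W=1$ and $\mathbf W=\mathbf 0$, and then bring the DNNF into the form of Lemma 4 as before. It has at most $N^K$ gates, so Lemma 5 applies. □
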